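# Universal confidence levels for settling among a continuum of foraging patches

Claude

*Autonomous unpublished manuscript*

**Abstract.** An animal looking for a place to settle must judge each food patch from a random sequence of food encounters. When patch quality varies continuously, some patches lie so close to the animal's standard that they take arbitrarily long to classify. We ask how confident an ideal forager must remain in such a patch in order to stay. In the non-depleting model of Kilpatrick, Davidson and El Hady, we find that the answer is universal. The confidence required by the strategy that minimizes the mean time to settle converges to $\Phi(1)\approx84.1\%$ during a long visit, for every transit time and every smooth distribution of patch qualities. The forager thus leaves when its estimate of the yield is still one standard error above its standard. We determine the departure times up to a vanishing error, and solve the same problem for higher moments of the settling time, where the confidence levels are set by zeros of Hermite polynomials. We also show that any constant threshold of at most 50% gives an infinite mean settling time.

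## I. Introduction

Foragers rarely know the worth of a patch when they enter it. The marginal value theorem prescribes departure when the yield is known [1], and its stochastic successors let the animal infer the yield from the food it finds and the time it spends searching [2–4]. Kilpatrick, Davidson and El Hady [5,6] recast this inference as evidence accumulation. For patches that do not deplete, they proposed that a forager should minimize the mean time to arrive and remain in a high yielding patch.

One of their environments has a continuum of patch types. The forager accepts any yield rate above a standard $\lambda_\theta$, and departs when the posterior probability that its patch meets this standard falls to a constant $\theta$. The best constant was sought by Monte Carlo sampling. This environment differs from those with finitely many types because it contains marginal patches, in which the belief can wander for a very long time.

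Our aim is to determine how much confidence a forager should demand of a patch that it has long failed to classify. To do so, we take the following steps:

- We identify quantities that are conserved on average by every departure rule with a finite cost.
- We use them to determine which moments of the arrival time are finite under a constant threshold.
- We combine them into an approximation of the optimal cost that is accurate enough to locate the optimal departure times.

Writing $\Phi$ for the standard normal distribution function and $p_0$ for the density of patch yields, we reach these conclusions:

- To minimize the mean arrival time, a forager that has found $k$ chunks should leave at a time $d_k$ satisfying
$$\lambda_\theta d_k=k-\sqrt k+\frac23+\frac{\lambda_\theta p_0'(\lambda_\theta)}{p_0(\lambda_\theta)}+o(1),\qquad k\to\infty .$$
Its confidence at departure tends to $\Phi(1)$. Neither the transit time nor the fraction of high patches appears.
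- A similar law holds for higher moments. For the mean squared arrival time, the limiting confidence is $99.0\%$.
- A constant threshold gives a finite mean only if $\theta>1/2$. When at most half of the patches are acceptable, no constant threshold does.

## II. Sequential updating in a continuum of patches

### A. Full model

We use the model of Ref. [5], Sec. III D. Each patch has an independent yield rate $\lambda>0$ drawn from a known density $p_0$. The number of chunks $K(t)$ found by time $t$ after entry is a Poisson process of rate $\lambda$. Departure leads to a fresh patch after a transit time $\tau>0$. A patch is *high* if $\lambda>\lambda_\theta$, which has probability $p_H$, and *low* otherwise. We assume only that $p_0$ is positive and twice continuously differentiable near $\lambda_\theta$, and set
$$\gamma=\lambda_\theta p_0'(\lambda_\theta)/p_0(\lambda_\theta).$$

The forager enters its first patch at time zero. The arrival time $T$ is the time at which it enters a high patch that it never leaves, with $T=\infty$ if this does not happen. Strategies may use the entire history and may randomize. We minimize $\mathbb E[T^\nu]$ for
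$$\nu=(n+1)/2,\qquad n=1,2,3,\dots$$
The objective of Ref. [5] is $\nu=1$. In all derivations we choose time units so that $\lambda_\theta=1$. The letters $c$ and $C$ denote positive constants that may change between lines.

*Beliefs.* In the state $(t,k)$, meaning $K(t)=k$, the posterior density is $\ell_\lambda(t,k)p_0(\lambda)$. This defines the *confidence* $\Pi$ that the patch is high:
$$\ell_\lambda(t,k)=\frac{\lambda^ke^{-\lambda t}}{\int_0^\infty\mu^ke^{-\mu t}p_0(\mu)\,d\mu},\qquad \Pi(t,k)=\int_1^\infty\ell_\lambda(t,k)p_0(\lambda)\,d\lambda .$$
In the likelihood ratio order, the posterior increases with $k$ and decreases with $t$. Thus $\Pi$ increases with $k$, and decreases strictly to zero with $t$.

*Departure rules.* A rule for one patch is a possibly randomized stopping time $S\le\infty$. It is *safe* if it almost surely leaves a low patch. For a rule started in the state $(t,k)$ and a function $F$ of the state, write
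$$\langle F\rangle_S^{t,k}=\mathbb E\big[F(S,K(S))\,\mathbf 1_{\{S<\infty\}}\,\big|\,K(t)=k\big].$$
We omit the superscript for the initial state $(0,0)$.

A *deadline rule* is specified by finite times $0<d_0\le d_1\le\cdots$, and leaves at the first $t$ with $t\ge d_{K(t)}$. It departs only at states $(d_k,k)$, and $t\le d_{K(t)}$ until then. Every state with $0<t\le d_k$ is reached with positive probability, since all $k$ chunks may be found before $\min(t,d_0)$.

If $d_k/k\to1$, the rule is safe, because $K(t)/t\to\lambda$. It also has $P(S=\infty)>0$. Indeed, for $\lambda>1$ the same limit gives a $j$ such that, with positive probability, $d_{j+K(t)}>t+d_0$ for all $t\geq0$. A head start of $j$ chunks before time $d_0$ also has positive probability.

### B. Long-visit limit

Our analysis uses the shape of the posterior at the standard, described by
$$W_j=\partial_\lambda^j\ell_\lambda\big|_{\lambda=1}\quad(j\ge0),\qquad W_{-1}=1-\Pi .$$

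*Uniform bound.* There are $\delta,c>0$ and constants $C_j$ such that, in every state and for $|\lambda-1|\le\delta$,
$$|\partial_\lambda^j\ell_\lambda|\le C_j(1+t)^{(j+1)/2}e^{-cw},\qquad w=\frac{|k-\lambda t|}{\sqrt{1+t}}.\tag{1}$$

To see this, choose $\delta\le1/4$ so that $p_0$ is bounded away from zero on $[1-3\delta,1+3\delta]$. For complex $|v|\le1/2$ we have $|\log(1+v)-v|\le|v|^2$ and
$$\ell_{\lambda(1+v)}=\ell_\lambda\exp\big[(k-\lambda t)\log(1+v)+\lambda t(\log(1+v)-v)\big].$$
For real $v$ with the sign of $k-\lambda t$ and $\delta/2\le|v|\sqrt{1+t}\le\delta$, this is at least $c\,\ell_\lambda e^{\delta w/4}$. The posterior has mass one, so $\ell_\lambda\le C\sqrt{1+t}\,e^{-\delta w/4}$. On the circle $|v|=\delta/(16\sqrt{1+t})$, the same identity gives $|\ell_{\lambda(1+v)}|\le C\ell_\lambda e^{\delta w/8}$. Cauchy's estimate now yields Eq. (1).

*Hermite expansion.* Let $h_j=\mathrm{He}_j\,\phi$, where $\phi=\Phi'$ and $\mathrm{He}_j$ is the probabilists' Hermite polynomial. Then
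$$h_j'=-h_{j+1},\qquad h_{j+1}(z)=zh_j(z)-jh_{j-1}(z).\tag{2}$$
The zeros of consecutive Hermite polynomials are simple and interlace strictly. We write $\xi_j$ for the largest zero of $\mathrm{He}_j$, so that
$$\xi_1=0,\qquad \xi_2=1,\qquad \xi_3=\sqrt3,\qquad \xi_4=\sqrt{3+\sqrt6}.$$

Put $m=k+1$ and $z=(m-t)/\sqrt m$. The following expansions hold as $k\to\infty$, uniformly for bounded $z$. The symbol $\mathcal R$ denotes any remainder of the form $R(z)/m+o(1/m)$ with $R$ continuous.

Let $\Gamma$ have the gamma density $f_k(t)=t^ke^{-t}/k!$, and let $\bar p=\mathbb E[p_0(\Gamma/t)]$. Then $\ell_\lambda=tf_k(\lambda t)/\bar p$, so
$$W_j=t^{j+1}f_k^{(j)}(t)/\bar p\qquad(j\ge0).\tag{3}$$
Stirling's formula gives $\sqrt m\,f_k=h_0(z)-h_3(z)/(3\sqrt m)+\mathcal R$. This also holds for bounded complex $z$, so it may be differentiated term by term:
$$f_k^{(j)}(t)=m^{-(j+1)/2}\Big[h_j(z)-\frac{h_{j+3}(z)}{3\sqrt m}+\mathcal R\Big].\tag{4}$$

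The variable $\Gamma/t-1$ has mean $z/\sqrt m+\mathcal R$, second moment $(1+z^2)/m+o(1/m)$ and fourth moment $O(m^{-2})$. Its density is uniformly exponentially small outside any fixed neighborhood of zero. Taylor expansion of $p_0$ therefore gives
$$\bar p=p_0(1)\big[1+\gamma z/\sqrt m+\mathcal R\big].\tag{5}$$
In the same way $\Pi=P(\Gamma>t)+O(m^{-1/2})$, and the Berry–Esseen theorem gives
$$\Pi(t,k)=\Phi(z)+O(m^{-1/2}).\tag{6}$$

### C. Quantities conserved at departure

**Result 1.** *If a safe rule started at $(t,k)$ has $\langle S^{(n+1)/2}\rangle_S^{t,k}<\infty$, then*
$$\langle W_j\rangle_S^{t,k}=W_j(t,k),\qquad -1\le j\le n.\tag{7}$$

*Proof.* For $j=-1$, both sides equal the probability that the patch is low. Next, $\ell_\lambda(S,K(S))/\ell_\lambda(t,k)$ is the likelihood ratio of the stopped path under the rate $\lambda$, relative to its posterior mixture. Hence
$$\langle\ell_\lambda\rangle_S^{t,k}=\ell_\lambda(t,k)\,P(S<\infty\mid\lambda,\,K(t)=k).$$
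By safety, the right side equals $\ell_\lambda(t,k)$ for almost every $\lambda\in(1-\delta,1)$. By Eq. (1) and dominated convergence, the left side is $n$ times continuously differentiable on $|\lambda-1|<\delta$. Its value and first $n$ derivatives at $\lambda=1$ therefore agree with those of $\ell_\lambda(t,k)$. ∎

Equation (7) already suggests our main finding. The slope $W_1\approx t\,z\phi(z)/p_0(1)$ has a fixed average at departure, while a departure at time $t$ costs about $t$. The cheapest way to meet this constraint is to depart where $z\phi(z)$ is largest, at $z=1$. Section IV turns this observation into a proof.

## III. Finite vs. infinite arrival times under threshold strategies

### A. Square-root deadlines

**Result 2.** *Suppose a deadline rule has $d_k=k-\zeta\sqrt k+O(1)$, and let $\nu=(n+1)/2$. Then $\langle S^\nu\rangle_S<\infty$ if and only if $\zeta>\xi_n$. If the rule is used in every patch, the same condition is equivalent to $\mathbb E[T^\nu]<\infty$.*

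*Proof.* The number of abandoned patches is geometric, with success probability $P(S=\infty)\in(0,1)$. Given this number, $T$ is a sum of independent copies of $S+\tau$ conditioned on $S<\infty$. The second claim thus follows from the first.

By Eqs. (3)–(5),
$$p_0(1)W_j(d_k,k)=k^{(j+1)/2}\big[h_j(\zeta)+O(k^{-1/2})\big]\qquad(j\geq0).\tag{8}$$
We also have $W_j=W_0Y_j$, where $W_0>0$ and $Y_j=\partial_\lambda^j[\lambda^ke^{-(\lambda-1)t}]_{\lambda=1}$. The Charlier polynomial $Y_j$ is monic of degree $j$ in $k$, and satisfies $\partial_tY_j=-jY_{j-1}$.

*Finite case.* Let $\zeta>\xi_n$. For large $k$, Eq. (8) gives $Y_j(d_k,k)>0$ for all $j\le n$. Induction on $j$ then gives $Y_j(t,k)>0$ for all $t\le d_k$. The remaining states with $t\leq d_k$ form a bounded set. We can therefore choose $\beta>0$ so that $V=W_n+\beta W_0$ is positive whenever $t\le d_k$.

Applying Eq. (7) to the bounded rule $\min(S,N)$ and letting $N\to\infty$ shows that $\langle V\rangle_S\le V(0,0)$. Since $V(d_k,k)\ge c\,d_k^\nu$ by Eq. (8), the moment is finite.

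*Infinite case.* Let $\zeta\le\xi_n$, and let $i\ge1$ be the least index with $\zeta\le\xi_i$. Interlacing gives $h_{i-1}(\zeta)>0\ge h_i(\zeta)$. By Eq. (8), there is a $\beta$ such that $W_i-\beta W_{i-1}\le0$ at $(d_k,k)$ for all large $k$.

If the moment were finite, it would also be finite from each of the reachable states $(d_0,k)$. Equation (7) would then give $(Y_i-\beta Y_{i-1})(d_0,k)\le0$ for all large $k$. This is impossible for a monic polynomial in $k$. ∎

### B. Constant thresholds

The strategy of Ref. [5] departs when $\Pi\le\theta$. It requires $\theta<p_H$, since otherwise every patch is left on entry.

**Result 3.** *A constant threshold $0<\theta<p_H$ gives $\mathbb E[T^\nu]<\infty$ if and only if $\theta>\Phi(\xi_{2\nu-1})$. In particular, the mean arrival time is finite if and only if $\theta>1/2$.*

*Proof.* By the monotonicity of $\Pi$, this is the deadline rule defined by $\Pi(d_k,k)=\theta$. Monotonicity and Eq. (6) give $z=\Phi^{-1}(\theta)+O(k^{-1/2})$ at the deadlines. Thus $d_k=k-\Phi^{-1}(\theta)\sqrt k+O(1)$, and Result 2 applies. ∎

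For the exponential prior $p_0(\lambda)=\alpha e^{-\alpha\lambda}$ used in Ref. [5], every constant threshold therefore has infinite mean arrival time once $\alpha\lambda_\theta\ge\log2$. A forager with $\theta<p_H$ still settles almost surely, but Monte Carlo averages of $T$ have no finite limit. The mean time spent in low patches diverges too, because each abandoned patch is low with posterior probability $1-\theta$.

## IV. Minimizing time to settle in a high patch

We now optimize over all strategies, and state our main result in the original time units.

**Result 4.** *Let $\nu\in\{1,\frac32,2,\dots\}$ and $\xi=\xi_{2\nu}$. The minimum of $\mathbb E[T^\nu]$ is finite. It is attained by a strategy that uses in each patch a deadline rule depending only on the time of entry. For $\nu=1$, one rule serves for all patches. In any optimal strategy of this form, every rule that is used satisfies*
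$$\lambda_\theta d_k=k-\xi\sqrt k+\frac{\xi^2+2-\nu}{3}+\gamma+o(1),\qquad k\to\infty.\tag{9}$$
*Consequently, the confidence at departure $\Pi(d_k,k)$ converges to $\Phi(\xi)$.*

The proof has three parts. We reduce the problem to one patch, construct a conserved quantity that nearly touches the cost of leaving, and show that the deadlines must approach the points of contact.

### A. Reduction to a single patch

*Cost of leaving.* Let $g(s)=\inf\mathbb E[(s+T)^\nu]$, taken over all strategies. This is the best cost available on entering a fresh patch at time $s$, and it is finite by Result 2. Minkowski's inequality shows that $g^{1/\nu}$ is Lipschitz. Convexity gives $g(s')-g(s)\ge s'^\nu-s^\nu$ for $s'>s$.

Let $t^*$ be the infimum of $\mathbb E[T]$ over strategies with $\mathbb E[T^\nu]<\infty$. Then $g(s)=s^\nu+\nu t^*s^{\nu-1}+o(s^{\nu-1})$. The lower bound follows from convexity, and the upper bound from dominated convergence for each fixed strategy.

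For a patch entered at time $s$, the extra cost of leaving after a further time $t$ is
$$G(t)=g(s+t+\tau)-s^\nu .$$
This function is positive, continuous and strictly increasing, and for some constant $a$,
$$G(t)=t^\nu+at^{\nu-1}+o(t^{\nu-1}).\tag{10}$$
When $\nu=1$, it equals $t+\tau+t^*$ for every $s$.

Let $J_s=\inf\langle G\rangle_S$ over safe rules. Conditioning any strategy on its first visit gives $g(s)\ge s^\nu+J_s$. We show below that a deadline rule attains $J_s$.

Use this rule in each patch entered at time $s$, noting that only countably many entry times can occur. If $N$ is the number of patches visited, iterating the last inequality gives
$$g(0)\ge\mathbb E[T^\nu\mathbf 1_{\{N\le i\}}]+(i\tau)^\nu P(N>i)$$
for every $i$. Hence $N<\infty$ almost surely, and the strategy is optimal. Starting the same iteration at time $s$ shows that $g(s)=s^\nu+J_s$. An optimal strategy must therefore attain $J_s$ at each entry time that has positive probability.

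*Existence of a minimizing rule.* We use the usual monotonicity argument for rules based on counts and times. Allow departures only at multiples of $2^{-i}$ less than $i$. Charge a forager still present at time $i$ the cost $G(i)$ if its patch is low, and nothing otherwise. Rounding a safe rule up to this grid costs at most $\langle G(S+2^{-i})\rangle_S$. By dominated convergence, the optimal grid costs have limit superior at most $J_s$.

The terminal cost $G(i)(1-\Pi)$ decreases with the count, the cost of leaving does not depend on the count, and the next count is stochastically increasing in the current one. Backward induction thus gives an optimal grid rule that leaves when the count is at most a time-dependent level. Since counts never decrease, this is a deadline rule with deadlines in $[0,\infty]$. Its $k$th deadline is the first grid time at which the level is at least $k$.

Pass to a subsequence along which every deadline converges, and let $S$ be the limiting rule. Almost surely no encounter occurs exactly at a limiting deadline, so the departure times converge to $S$. If $S=\infty$ in a low patch, the realized grid costs tend to infinity. Fatou's lemma therefore shows both that $S$ is safe and that $\langle G\rangle_S\le J_s$.

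Since $J_s\le g(s)-s^\nu<G(0)$, we have $d_0>0$. Safety then forces every $d_k$ to be finite, because a low patch may yield $k$ chunks before $d_0$.

*Optimality in later states.* From now on, $S$ is any deadline rule attaining $J_s$. Whenever $0<t\le d_k$,
$$\langle G\rangle_S^{t,k}\le\langle G\rangle_{S'}^{t,k}\quad\text{for every safe rule }S'\text{ started at }(t,k).\tag{11}$$
Otherwise, switching to $S'$ on reaching $(t,k)$ would lower $\langle G\rangle_S$.

### B. Approximating the cost of staying

Recall that $n=2\nu-1$ and $\xi=\xi_{n+1}$, so $h_n(\xi)>0$. Define
$$U=\frac{p_0(1)}{h_n(\xi)}\big(W_n+c_0W_{n-1}+c_1W_{n-2}\big),\qquad c_0=n\Big(\gamma+\frac\nu3\Big),$$
where the real constant $c_1$ is chosen below. By Result 1, every safe rule of finite cost conserves $U$. We measure the gap between $U$ and $G$ by
$$r(t,k)=k\,\big[1-U(t,k)/G(t)\big].$$

*Points of contact.* Substituting $t=m(1-z/\sqrt m)$ in Eqs. (3)–(5) and (10) gives, for bounded $z$,
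$$h_n(\xi)\frac UG=h_n(z)+\frac{A(z)}{\sqrt m}+\frac{B(z)}m+o(1/m),\tag{12}$$
where $B$ is continuous and
$$A=c_0h_{n-1}-(\nu+\gamma)\,z\,h_n-\tfrac13h_{n+3}.$$
The constant $c_1$ enters $B$ with coefficient $h_{n-2}(z)$ if $n\ge2$, and $p_0(1)\Phi(-z)$ if $n=1$. This coefficient is positive at $\xi$, so we may give $B(\xi)$ any value.

Since $h_{n+1}(\xi)=0$, Eq. (2) gives the following ratios at $z=\xi$:
$$\frac{h_{n-1}}{h_n}=\frac\xi n,\qquad\frac{h_{n+2}}{h_n}=-2\nu,\qquad\frac{h_{n+3}}{h_n}=-2\nu\xi,\qquad\frac{h_{n+4}}{h_n}=2\nu(2\nu+2-\xi^2).$$
It follows that $h_n'(\xi)=0$, $h_n''(\xi)=-2\nu h_n(\xi)$, $A(\xi)=0$ and
$$A'(\xi)=2\nu u_*h_n(\xi),\qquad u_*=\frac{\nu+1-\xi^2}{3}-\gamma .$$

Choose $c_1$ so that $B(\xi)=-\nu u_*^2h_n(\xi)$, and put $u=\sqrt m\,(z-\xi)$. For bounded $u$, Eq. (12) becomes $r=\nu(u-u_*)^2+o(1)$. Equivalently, uniformly for bounded $t-s_k$,
$$r(t,k)=\nu(t-s_k)^2+o(1),\qquad s_k=k-\xi\sqrt k+1-u_* .\tag{13}$$
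The times $s_k$ are the deadlines claimed in Eq. (9).

*Away from contact.* The function $h_n$ can have other peaks, which we exclude with a barrier. Fix $\xi'<\xi_n$ such that $h_n<0$ on $[\xi',\xi_n)$, and set $b_k=k-\xi'\sqrt k$. By interlacing, $h_n$ attains its maximum over $[\xi',\infty)$ only at $\xi$.

We claim that there is a sequence $\epsilon_k\downarrow0$ such that, for large $k$,
$$U(b_k,k)\le0,\qquad|r(s_k,k)|\le\epsilon_k,\tag{14}$$
$$r(t,k)\ge\min\{(t-s_k)^2,1\}-\epsilon_k\qquad\text{for all }0<t\le b_k.\tag{15}$$
Equation (14) follows from Eqs. (12) and (13). For Eq. (15), take any sequence of states with $k\to\infty$ and $t\le b_k$. After passing to a subsequence, one of three cases holds:

- If $u$ is bounded, Eq. (13) applies.
- If $z$ is bounded and $|u|\to\infty$, then $h_n(\xi)-h_n(z)\ge c(z-\xi)^2$ and $|A(z)|\le C|z-\xi|$. Equation (12) gives $r\ge cu^2-C|u|-C\to\infty$.
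- If $z\to\infty$, then $(k-t)/\sqrt{1+t}\to\infty$. Since $G\ge c(1+t)^\nu$, Eq. (1) gives $W_j/G\to0$ for $0\le j\le n$. Also $W_{-1}\to0$, by Eq. (6) and monotonicity. Hence $U/G\to0$ and $r\to\infty$.

This proves the claim.

### C. Locating the optimal deadlines

Write $e_k=d_k-s_k$ and $\omega_k=\min(e_k^2,1)$. It remains to show that $e_k\to0$. Throughout, $k$ is large.

*Deadlines cannot be early.* Suppose $e_k\le0$. From the state $(d_k,k)$, consider the rule $S'$ with deadlines $s_j$ for $j\ge k$. It is safe, and it has finite cost by Result 2 because $\xi>\xi_n$. The optimal rule leaves this state at once. Using Eqs. (7), (14) and (11) in turn,
$$U(d_k,k)=\langle U\rangle_{S'}^{d_k,k}\ge\Big(1-\frac{\epsilon_k}k\Big)\langle G\rangle_{S'}^{d_k,k}\ge\Big(1-\frac{\epsilon_k}k\Big)G(d_k).$$
Thus $r(d_k,k)\le\epsilon_k$, and Eq. (15) gives $\omega_k\le2\epsilon_k$. We conclude that $\liminf e_k\ge0$.

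*Penalty for lateness.* Suppose $e_k>0$, and start the optimal rule $S$ at $(s_k,k)$. Let $K$ denote the count at departure.

Some paths reach a barrier state $(b_j,j)$ strictly before departure. Condition on the first such state and apply Eq. (7) from there. By Eq. (14), these paths make a nonpositive total contribution to $\langle U\rangle_S^{s_k,k}$.

On every other path that departs, we have $S=d_K\le b_K$, so Eq. (15) gives
$$U(S,K)\le G(S)\Big(1+\frac{\epsilon_k}k-\frac{\omega_K}K\Big).$$
The right side is nonnegative on all departing paths. Therefore
$$\Big(1-\frac{\epsilon_k}k\Big)G(s_k)\le U(s_k,k)=\langle U\rangle_S^{s_k,k}\le\Big\langle G\cdot\Big(1+\frac{\epsilon_k}k-\frac{\omega_K}K\Big)\Big\rangle_S^{s_k,k}.$$
Leaving at once is safe, so Eq. (11) gives $\langle G\rangle_S^{s_k,k}\le G(s_k)$. Rearranging,
$$\Big\langle\frac{G\,\omega_K}K\Big\rangle_S^{s_k,k}\le2\epsilon_k\,\frac{G(s_k)}k.\tag{16}$$

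*Deadlines cannot be late.* By Eq. (6), the patch is low in the state $(s_k,k)$ with probability at least $q=\Phi(-\xi)/2$. With probability at least $qe^{-e_k}$, no further chunk is found before $d_k$. Keeping only this event in Eq. (16) gives
$$\omega_ke^{-e_k}\le2\epsilon_k/q.$$
For any fixed $\eta\in(0,1)$, it follows that $e_k\notin[\eta,3]$ for all large $k$.

Suppose that $e_k>3$ for some large $k$. The deadlines are nondecreasing and $s_{k+1}-s_k<1$, so $e_{k+1}>2$, and hence $e_{k+1}>3$. By induction, $e_j>3$ for all $j\ge k$.

Every departure in Eq. (16) then has $\omega_K=1$. It also has $G(S)/K\ge G(s_k)/(2k)$, because $S\ge s_K$ and $G(s_j)/j\sim j^{\nu-1}$ with $\nu\ge1$. By safety, departure has probability at least $q$. Equation (16) thus gives $q\le4\epsilon_k$, which is false for large $k$.

Hence $e_k<\eta$ eventually. Together with $\liminf e_k\geq0$, this proves Eq. (9). The limit of the confidence follows from Eq. (6), which completes the proof of Result 4. ∎

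## V. Discussion

### A. Summary

In a continuum of non-depleting patches, the optimal treatment of long visits is almost independent of the environment (Table I). The transit time and the prospects in other patches enter Eq. (10) through the constant $a$, which is absorbed by $c_1$ and does not move the points of contact. For the exponential prior of Ref. [5], the mean arrival time is minimized by deadlines with
$$\lambda_\theta(d_k+\alpha)=k-\sqrt k+\tfrac23+o(1).$$

**Table I. Confidence levels for different objectives.** Constant thresholds must also satisfy $\theta<p_H$.

| Objective | Finite for constant $\theta$ above | Limiting optimal confidence | Optimal $\lambda_\theta d_k-\gamma$, up to $o(1)$ |
|---|---|---|---|
| $\mathbb E[T]$ | $1/2$ | $\Phi(1)\approx0.841$ | $k-\sqrt k+2/3$ |
| $\mathbb E[T^{3/2}]$ | $\Phi(1)$ | $\Phi(\sqrt3)\approx0.958$ | $k-\sqrt{3k}+7/6$ |
| $\mathbb E[T^2]$ | $\Phi(\sqrt3)$ | $\Phi(\xi_4)\approx0.990$ | $k-\xi_4\sqrt k+1+\sqrt6/3$ |

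The optimal level for each moment is the critical level for the moment one half higher. In particular, Result 2 shows that repeating the rule that minimizes the mean gives $\mathbb E[T^{3/2}]=\infty$, so its arrival time has infinite variance.

### B. Relation to other work

**Deadline rules are familiar in foraging theory.** Departure rules based on counts and search times go back to Oaten, McNamara and Green [2–4], and we claim no novelty for that form. The model and the arrival time objective are from Refs. [5,6]. More recent work compares belief thresholds, counts and giving-up times in depleting environments with a few patch types [7]. To our knowledge, the confidence levels and the expansion in Eq. (9) have not appeared before.

**An ideal forager may abandon a patch it believes is good.** In quickest search among two types of population, the searcher switches when the posterior falls below the prior [8,9]. Our forager leaves at odds of about five to one in favor of its patch, even if fresh patches are rarely high. A patch that is still in doubt after a long visit is marginal, and if it proves to be low, the proof is likely to come very late.

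**Safe rules are tests of power one.** Lerche found that a constant posterior threshold is approximately Bayes optimal for such tests when the sampling cost depends on the unknown drift [10]. Here time is charged uniformly, but only in visits that end. The link between square-root boundaries and Hermite zeros is classical for Brownian passage times [11–13]. Result 2 is a Poisson counterpart, in which averaging over the prior shifts the critical moment by one half. Optimal square-root boundaries arise in other stopping problems [14], and smooth priors have been studied for two-sided sequential tests [15]. Our comparison of $G$ with a conserved quantity adapts the martingale ratio method of Beibel and Lerche [16].

### C. Experimental applications

Equation (9) can be tested without measuring beliefs. If a subject minimizes its mean time to settle, the statistic $(K-\lambda_\theta S)/\sqrt K$ should approach one at the end of long visits. Changing the transit time or the fraction of high patches should leave this limit unchanged. Under a constant threshold, the same statistic approaches $\Phi^{-1}(\theta)$, which is negative whenever $p_H\le1/2$.

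### D. Model extensions

Our expansion holds as $k\to\infty$ in a fixed environment. It does not give the early deadlines or the minimal arrival time in closed form, and we expect convergence to be slow when transits are long or high patches are rare. We have also not treated returns to earlier patches, or priors that vanish or jump at $\lambda_\theta$. Finally, we expect that general real moments are governed by the largest zeros of parabolic cylinder functions. Proving this would require a version of Eq. (7) for fractional derivatives.

## References

1. E. L. Charnov, Optimal foraging, the marginal value theorem, *Theor. Popul. Biol.* **9**, 129 (1976).
2. A. Oaten, Optimal foraging in patches: a case for stochasticity, *Theor. Popul. Biol.* **12**, 263 (1977).
3. J. McNamara, Optimal patch use in a stochastic environment, *Theor. Popul. Biol.* **21**, 269 (1982).
4. R. F. Green, Stopping rules for optimal foragers, *Am. Nat.* **123**, 30 (1984).
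5. Z. P. Kilpatrick, J. D. Davidson and A. El Hady, Normative theory of patch foraging decisions, arXiv:2004.10671 (2020).
6. Z. P. Kilpatrick, J. D. Davidson and A. El Hady, Uncertainty drives deviations in normative foraging decision strategies, *J. R. Soc. Interface* **18**, 20210337 (2021).
7. Z. P. Kilpatrick and A. El Hady, Resource depletion accelerates rate learning but not composition learning in patch foraging, arXiv:2607.29476 (2026).
8. L. Lai, H. V. Poor, Y. Xin and G. Georgiadis, Quickest search over multiple sequences, *IEEE Trans. Inf. Theory* **57**, 5375 (2011).
9. M. N. Katehakis, S. M. Ross and T. Zhao, Finding a population having the better distribution: theory and sequential search, arXiv:2612.41060 (2026).
10. H. R. Lerche, The shape of Bayes tests of power one, *Ann. Statist.* **14**, 1030 (1986).
11. L. Breiman, First exit times from a square root boundary, in *Proc. Fifth Berkeley Symp. Math. Statist. Probab.*, Vol. 2, Part 2 (1967).
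12. L. A. Shepp, A first passage problem for the Wiener process, *Ann. Math. Statist.* **38**, 1912 (1967).
13. A. A. Novikov, On stopping times for a Wiener process, *Theory Probab. Appl.* **16**, 449 (1971).
14. L. A. Shepp, Explicit solutions to some problems of optimal stopping, *Ann. Math. Statist.* **40**, 993 (1969).
15. G. Simons, Y.-C. Yao and X. Wu, Sequential tests for the drift of a Wiener process with a smooth prior, and the heat equation, *Ann. Statist.* **17**, 783 (1989).
16. M. Beibel and H. R. Lerche, A new look at optimal stopping problems related to mathematical finance, *Statist. Sinica* **7**, 93 (1997).
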